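\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amsmath,bm,hyperref}
\newtheorem{observation}{Observation}
\title{Universal Temporal In-Reachability Has No Pure Nash Equilibrium for $\alpha\geq4n$ and $n\geq5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{No Equilibrium for Temporal In-Reachability with Big $\alpha$}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In the dynamic network creation game, each of $n$ players buys time-labelled edges at price $\alpha$ and also pays for hop distances along strict temporal paths.
These are the distances from the player in the out-reachability version, and the distances to the player in the in-reachability version.
The first version always has a pure Nash equilibrium.
We prove that, for $\alpha\geq4n$, the second has one if and only if $n\leq4$.
It follows that, for $\alpha\geq4n$ and $n\geq5$, the out-reachability version is stable only because time has a first instant: all its equilibria use the label $1$, and none remains if labels may be arbitrary integers.
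We also show that the distance cost is responsible.
When players pay only for edges and for missing reachability, a socially optimal equilibrium exists for every $n\geq4$, even with arbitrary integer labels.
This was known only for $n\leq6$.
Finally, in the out-reachability version, an equilibrium can be reached from every strategy profile in $2n$ best responses, provided that players may switch between equally good strategies.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
An agent who wants to hear from everybody else, and who pays for each connection it opens, has a reason to connect late.
The longer it waits, the more its partner has already collected at someone else's expense.
Yet information only travels over several hops if some agents connect early.
Before measuring the efficiency of the networks that such agents settle on, one has to know whether they can settle on any network.

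For permanent links the answer is immediate.
In the \emph{network creation game} (NCG) of Fabrikant et al.~\cite{FLMPS03}, a player pays $\alpha$ for each edge it buys, plus the sum of its distances to the others.
The clique is a Nash equilibrium for $\alpha\leq1$, and the star is one for $\alpha\geq1$.
Research has therefore concentrated on the quality and shape of equilibria~\cite{AEEMR06}.
Expensive edges make them especially simple: all equilibria are trees for $\alpha>2n$~\cite{DV24}.
Variants without pure equilibria are known, such as the peer-to-peer game of Moscibroda et al.~\cite{MSW11} and the non-uniform bounded-degree game of Laoutaris et al.~\cite{LRST07}.
In both, the obstruction is built into the instance through a chosen metric or chosen preferences.

Bil\`o et al.~\cite{BCFGKLS23,BCFGKL25} brought network creation to temporal graphs, with labels prescribed by a host graph and with reachability as the objective.
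Two recent papers let the players choose the labels.
Gawendowicz et al.~\cite{GKMS26} keep the reachability objective.
They prove the existence of equilibria in all their variants except the one with strict paths and arbitrarily low labels, where they find equilibria for $n\leq6$ and leave larger $n$ open.
Bui-Xuan et al.~\cite{BNSTY26} restore the distance cost of the NCG, and call the result the \emph{dynamic network creation game}.
They define an out-reachability and an in-reachability version.
For the first, they show that the clique with all labels equal to $1$ is always an equilibrium, bound the prices of anarchy and stability, and exhibit a best response cycle.
For the second, they note that this clique can be unstable when $\alpha>1$, and leave the game for future work.

In this paper, we decide the existence of equilibria in the in-reachability game with strict temporal shortest distance, for all $\alpha\geq4n$.
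A pure Nash equilibrium exists if and only if $n\leq4$ (Theorem~\ref{thm:main}).
By reversing time, we deduce that for $\alpha\geq4n$ and $n\geq5$ every equilibrium of the out-reachability game is destroyed by delaying all its edges by one step (Corollary~\ref{cor:out}).
One might expect the race to connect last to be the whole explanation.
It is not: without the distance cost, optimal equilibria exist for all $n\geq4$ (Theorem~\ref{thm:reach}), which settles the case left open in~\cite{GKMS26}.
We also answer the question of~\cite{BNSTY26} on whether best responses can always lead to an equilibrium, under the definition of the dynamics given there, which allows ties (Observation~\ref{obs:dynamics}).

Unlike the examples in~\cite{MSW11,LRST07}, our game has identical players, a single edge price and no host graph.
There is thus no instance to design, and the proof must find a profitable deviation in every temporal network.
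Our basic deviation replaces some edges by one edge at an extreme time.
It appears in~\cite[Observation~1]{BNSTY26} and in~\cite[Lemma~4 and Theorem~21]{GKMS26}, where it bounds the number of edges in the manner of the static argument of~\cite{AEEMR06}.
We use it instead to derive exact local constraints on distances.
The classical gossip bound forces some player to buy two edges.
We examine the last edge bought by such a player, and show that the constraints cannot all hold around it.

\section{Dynamic network creation game}
\label{sec:definition}
We use the model of~\cite{BNSTY26} with the vocabulary of gossiping.
There is a set $V$ of $n$ \emph{players} and an \emph{atomic cost} $\alpha>0$.
The \emph{strategy} of player $x$ is a finite set $\bm s(x)\subseteq V\times\mathbb N^*$.
An element $(a,t)\in\bm s(x)$ is a \emph{call} at \emph{time} $t$, written $x\to a$.
We say that $x$ \emph{owns} the call and is a \emph{caller} of $a$, and that $a$ is the \emph{callee}.
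The call is an undirected edge with label $t$ in the communication temporal graph, and it is a \emph{contact} of both $x$ and $a$.

A \emph{walk} always means a walk in this graph whose calls have strictly increasing times.
The distance $d(\sigma,x)$ is the least number of calls in a walk from $\sigma$ to $x$, and is infinite if there is none.
A shortest walk repeats no vertex, so $d$ is the strict temporal shortest distance.
Let $D(x)=\sum_{\sigma\in V}d(\sigma,x)$.
The cost of $x$ is
\[
c^-(x)=\alpha|\bm s(x)|+D(x)
\qquad\text{or}\qquad
c^+(x)=\alpha|\bm s(x)|+\sum_{\sigma\in V}d(x,\sigma)
\]
in the \emph{in-reachability game} and the \emph{out-reachability game}, respectively.
A strategy profile is a (pure) \emph{Nash equilibrium} if no player can strictly decrease its cost by changing its own strategy.

We need one external result, the \emph{gossip bound}~\cite{BS72,B81}: if $n\geq4$ people each know a secret, and two people exchange all they know in a call, then at least $2n-4$ successive calls are needed for everybody to learn every secret.
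Simultaneous calls can be ordered arbitrarily without destroying any walk.
Hence a profile with $n\geq4$ in which all distances are finite has at least $2n-4$ calls.

The first part of the next observation is the in-reachability counterpart of~\cite[Observation~1]{BNSTY26}.

\begin{observation}\label{obs:basic}
In a Nash equilibrium of the in-reachability game, all distances are finite, no call is a loop, and no two calls join the same pair of players.
Such an equilibrium exists if $\alpha\leq1$ or $n\leq4$.
\end{observation}
\begin{proof}
A player with infinite cost improves by calling everybody, and a loop can be deleted.
If two calls join the same pair at times $t\leq t'$, the owner of the first can delete it.
Indeed, a shortest walk to that owner can use it only as its last step, and the second call serves as well.

A player that has $q$ callers and owns $r$ calls pays at least
$\alpha r+2(n-1)-\min\{n-1,q+r\}$.
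For $\alpha\leq1$, every player of a clique with one call per pair attains the minimum of this bound over $r$.
For $\alpha\geq1$, the cases $n\leq2$ are trivial.
For $n=3$ take a directed triangle with times $1,1,1$, and for $n=4$ a directed cycle with times $1,2,1,2$.
In both, a player that owns no call has infinite cost, and every player attains the minimum of the bound over $r\geq1$.
\qed
\end{proof}

\section{Local constraints at equilibrium}
\label{sec:local}
In this section we fix a Nash equilibrium of the in-reachability game with $\alpha\geq4n$.
By Observation~\ref{obs:basic}, we may write $t(xa)$ for the time of the unique call between adjacent players $x$ and $a$.
We write $z^+=\max\{z,0\}$.

A walk \emph{pulls} the call $x\to a$ if it traverses it from $a$ to $x$, and \emph{pushes} it if it traverses it from $x$ to $a$.
For a set $F$ of calls owned by one player $x$, let $d_F(\sigma,u)$ be the least length of a walk from $\sigma$ to $u$ that pulls no call of $F$.
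We write $d_g$ when $F=\{g\}$.

Let $u\neq x$.
Suppose that $x$ deletes $F$ and calls $u$ at a time later than all existing calls.
A walk that pulls no call of $F$ uses no call of $F$ up to its first visit to $x$.
A walk to $u$ that avoids $x$ can be extended by the new call.
So the new distance from $\sigma$ to $x$ is at most $\min\{d_F(\sigma,x),1+d_F(\sigma,u)\}$.
Since the deviation is not profitable,
\begin{equation}\label{eq:dev}
\sum_{\sigma\in V}\min\{d_F(\sigma,x),\,1+d_F(\sigma,u)\}\;\geq\;D(x)+(|F|-1)\alpha .
\end{equation}
The term $\sigma=x$ is zero, so in particular
\begin{equation}\label{eq:sum}
D(x)+(|F|-1)\alpha\;<\;n+\sum_{\sigma\in V}d_F(\sigma,u).
\end{equation}
If $d(\sigma,u)\leq d(\sigma,x)$, then no shortest walk from $\sigma$ to $u$ visits $x$. Therefore
\begin{equation}\label{eq:avoid}
d(\sigma,u)\leq d(\sigma,x)\quad\Longrightarrow\quad d_F(\sigma,u)=d(\sigma,u).
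\end{equation}

A player $u\neq x$ \emph{depends} on a call $g$ of $x$ if $d_g(\sigma,u)>d(\sigma,u)$ for some $\sigma$.
By~\eqref{eq:sum},
\begin{equation}\label{eq:dep}
D(x)\geq D(u)+n\quad\Longrightarrow\quad u\text{ depends on every call owned by }x.
\end{equation}

Temporal distances do not satisfy the triangle inequality in general.
At equilibrium, they satisfy it from a callee to its caller.

\begin{lemma}\label{lem:triangle}
If $x$ calls $a$, then $d(\sigma,x)\leq1+d(\sigma,a)$ for every $\sigma$.
\end{lemma}
\begin{proof}
Let $g$ be the call, and apply~\eqref{eq:dev} with $F=\{g\}$ and $u=a$.
If $d(\sigma,a)<d(\sigma,x)$, then $d_g(\sigma,a)=d(\sigma,a)$ by~\eqref{eq:avoid}.
Otherwise no shortest walk from $\sigma$ to $x$ pulls $g$, and $d_g(\sigma,x)=d(\sigma,x)$.
In both cases the term of $\sigma$ is at most $\min\{d(\sigma,x),1+d(\sigma,a)\}$.
The terms sum to at least $D(x)$, so each of these minima equals $d(\sigma,x)$.
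\qed
\end{proof}

A player $u\neq x$ \emph{covers} the call $x\to a$ if
\begin{itemize}
\item $u=a$, or
\item $u$ calls $a$, or
\item $u$ is adjacent to $a$ and $t(ua)\geq t(xa)$.
\end{itemize}

\begin{lemma}\label{lem:cover}
\begin{enumerate}
\item[(i)] If $u$ covers a call of $x$, then no shortest walk to $u$ pulls that call, and $D(u)>D(x)-n$.
\item[(ii)] No player covers two calls with the same owner.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u$ cover $x\to a$, and let a walk of length $\ell$ from $\sigma$ end by pulling this call.
Then $d(\sigma,u)\leq\ell$.
This is clear if $u=a$, it follows from Lemma~\ref{lem:triangle} if $u$ calls $a$, and in the third case we redirect the last step to $u$.
So no extension of this walk is a shortest walk to $u$.
With~\eqref{eq:dep}, this proves~(i).

Suppose that $u$ covers two calls of $x$, and let $F$ consist of them.
For each $\sigma$, either $d_F(\sigma,x)=d(\sigma,x)$, or a shortest walk from $\sigma$ to $x$ ends by pulling a call of $F$.
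In the latter case $d(\sigma,u)\leq d(\sigma,x)$, so $1+d_F(\sigma,u)\leq d(\sigma,x)+1$ by~\eqref{eq:avoid}.
Now~\eqref{eq:dev} gives $\alpha\leq n$, a contradiction.
\qed
\end{proof}

\begin{lemma}\label{lem:first}
Suppose that $x$ calls $a$ and that $a$ has no earlier contact.
Then every neighbour $u\neq x$ of $a$ satisfies
$\sum_{\sigma\in V}\bigl(d(\sigma,x)-1-d(\sigma,u)\bigr)^+\leq1$.
\end{lemma}
\begin{proof}
Apply~\eqref{eq:dev} with $F=\{x\to a\}$.
No walk from $\sigma\neq a$ can pull this call, so the term of $\sigma$ equals $d(\sigma,x)-(d(\sigma,x)-1-d(\sigma,u))^+$.
The term of $a$ is at most $2=d(a,x)+1$, and $a$ contributes nothing to the sum in the statement.
\qed
\end{proof}

\begin{lemma}\label{lem:direction}
If a shortest walk to $u$ pulls a call, then no shortest walk to $u$, from any source, pushes that call.
\end{lemma}
\begin{proof}
Otherwise, delete the call from both walks and exchange the parts that follow it.
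This gives two walks to $u$ from the same two sources, with total length smaller by $2$.
\qed
\end{proof}

\section{No equilibrium for big $\alpha$}
\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\alpha\geq4n$.
The in-reachability dynamic network creation game with atomic cost $\alpha$ and $n$ players, using strict temporal shortest distance, has a pure Nash equilibrium if and only if $n\leq4$.
\end{theorem}

Existence for $n\leq4$ is in Observation~\ref{obs:basic}.
For the converse, assume until the end of the proof that we have an equilibrium with $n\geq5$ and $\alpha\geq4n$.
There are three steps.
\begin{itemize}
\item We select a player $v$ with several calls, such that all later callers own a single call.
\item We show that another callee $w$ of $v$ depends on the selected call of $v$.
\item We determine the contacts of the player called by $w$, and find a profitable deviation.
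\end{itemize}

\subsection{The last busy player}
A player is \emph{pendant} if it has exactly one contact.
There is at most one pendant player.
Indeed, two of them cannot be adjacent, and if their contacts have times $t\leq t'$, then the second cannot reach the first.
A call is \emph{ordinary} if its callee is not pendant.
A player is \emph{busy} if it owns at least two ordinary calls.

At most one call is not ordinary, and the callee of such a call owns no call.
So if nobody were busy, there would be at most $n<2n-4$ calls, against the gossip bound.
Among the ordinary calls owned by busy players, choose a latest one,
\[
f=(v\to b),\qquad\text{at time }T.
\]
A call is \emph{late} if its time is greater than $T$.

\begin{lemma}\label{lem:late}
The owner of a late call owns no other call.
\end{lemma}
\begin{proof}
By the choice of $T$, this holds for every player whose calls are all ordinary.
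It remains to consider a player $z$ that calls a pendant player $\pi$, say at time $t_0$.
We show that $z$ owns no late call.

If $x$ calls $z$, then $d(\pi,x)\leq2$ by Lemma~\ref{lem:triangle}, so $t(xz)>t_0$.
The other players must reach $\pi$, so $z$ has a contact before $t_0$.
This contact is thus an ordinary call owned by $z$.
Hence $z$ owns no late ordinary call, and it suffices to prove $t_0\leq T$.

Suppose that $t_0>T$, and follow a shortest walk from $\pi$ to some $x\notin\{\pi,z\}$.
It leaves $z$ by pulling a late call, because $z$ owns no call after $t_0$.
The owner of that call owns no other call, so the next step is again a pull, and so on.
Hence every $x\notin\{\pi,z\}$ owns a single call, later than $t_0$.
Such an $x$ must reach $\pi$, so it has a contact before $t_0$, which can only be $z\to x$.
But the third vertex of our walk calls $z$.
Two calls then join the same pair, a contradiction.
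\qed
\end{proof}

In particular, $v$ owns no late call.
Let $Y$ be the set of players reached from $v$ by a nonempty walk of late calls.
By Lemma~\ref{lem:late} and induction, every step of such a walk is a pull.
We obtain the following facts.
\begin{itemize}
\item We have $v\notin Y$, and each $x\in Y$ owns exactly one call.
This call is late, and its callee, the \emph{parent} of $x$, lies in $Y\cup\{v\}$.
We say that $x$ is a \emph{child} of its parent.
\item The children of $v$ are its late callers.
The children of $x\in Y$ are exactly the players that call $x$ later than the call owned by $x$.
\item Every player that depends on $f$ lies in $Y$.
\end{itemize}

\subsection{Dependence on the last call}

\begin{lemma}\label{lem:depends}
Let $e=(v\to w)$ be an ordinary call other than $f$.
Then $w$ depends on $f$, so $w\in Y$.
Moreover, every caller of $w$ other than $v$ is a child of $w$.
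\end{lemma}
\begin{proof}
Suppose that a player $u$ covers $e$ and does not depend on $f$.
By Lemma~\ref{lem:cover}(i), $d_{\{e,f\}}(\sigma,u)=d(\sigma,u)$ for all $\sigma$.
Then~\eqref{eq:sum} gives
\begin{equation}\label{eq:gap}
D(u)>D(v)+\alpha-n\geq D(v)+3n.
\end{equation}
Let $u\neq v$ be a caller of $w$.
Then $u$ covers $e$.
Also $v$ covers $u\to w$, so $D(u)<D(v)+n$ and~\eqref{eq:gap} fails.
Hence $u$ depends on $f$.
It follows that $u\in Y$, that $w$ is its parent, and that $w\in Y$.

It remains to prove that $w$ depends on $f$.
Suppose not. Then~\eqref{eq:gap} holds for $u=w$.
Say that $x$ is \emph{remote} if $D(x)\geq D(v)+n$.
By~\eqref{eq:dep}, $v$ depends on every call owned by a remote player.
Together with Lemma~\ref{lem:direction}, this gives:
\begin{quote}
(R) A shortest walk to $v$ that visits a remote player $x$ leaves it by pulling the call of a caller of $x$.
Consequently, every call owned by $x$ is earlier than some call received by $x$.
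\end{quote}
We now follow three consecutive calls starting from $v$.

\smallskip\noindent\emph{The player $w$.}
It is remote.
If $w$ were in $Y$, a walk pulling its call would stay in $Y$ afterwards, so $v$ could not depend on that call.
Hence $w\notin Y$, and by the first paragraph $v$ is its only caller.
Since $w$ is not pendant, it owns a call.
Let $w\to a$ be an earliest one.
By~(R) it precedes $e$, so $w$ has no contact before $t(wa)$.

\smallskip\noindent\emph{The player $a$.}
By Lemma~\ref{lem:cover}(i), $D(a)>D(v)+2n$.
Suppose that $a$ has a caller $x\neq w$.
The same lemma shows that $x$ is remote, so $v$ depends on both $x\to a$ and $w\to a$.
By Lemma~\ref{lem:triangle}, $d(\sigma,v)\leq d(\sigma,a)+2$ for all $\sigma$.
So the shortest walks to $v$ that pull these two calls end with $a,x,v$ and with $a,w,v$, respectively.
The ending that starts earlier (either one, in case of a tie) can be replaced by the other.
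Then $v$ does not depend on its first call, a contradiction.

Thus $w$ is the only caller of $a$.
A walk from $v$ to $a$ cannot end with the call $w\to a$, because $w$ has no earlier contact.
So $a$ owns a call $a\to a'$, and $t(aa')<t(wa)$ by~(R).
Note that $a'\neq w$.

\smallskip\noindent\emph{The player $a'$.}
By Lemma~\ref{lem:cover}(i), $a'$ and all its callers are remote.
Since $w$ must reach $a'$, the player $a'$ has a contact at a time at least $t(wa)$.
By~(R), it then has a caller $x$ with $t(xa')\geq t(wa)>t(aa')$.
Some shortest walk to $v$ pulls $x\to a'$.
Let $P$ be its part from $a'$ to $v$.
By Lemma~\ref{lem:triangle}, $d(\sigma,v)\leq d(\sigma,a')+3$ for all $\sigma$, so $P$ has length at most $3$.

On the other hand, by~(R), every shortest walk to $v$ that pulls $a\to a'$ ends with $a',a,w,v$.
These three steps can be replaced by $P$, which starts later.
So $v$ does not depend on $a\to a'$, although $a$ is remote.
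This is a contradiction.
\qed
\end{proof}

\subsection{A profitable deviation}
Since $v$ is busy, we can fix an ordinary call $e=(v\to w)$ other than $f$.
By Lemma~\ref{lem:depends}, there is a sequence
\[
v=y_0,\;y_1,\;\dots,\;y_k=w
\]
in which each player is the parent of the next.
We have $k\geq2$, because $e$ is the only call between $v$ and $w$.
Put $y=y_{k-1}$ and $y^-=y_{k-2}$.
The neighbours of $w$ are $v$, $y$ and the children of $w$.
Since $t(wy)>T\geq t(vw)$, the player $y$ covers $e$.

\begin{lemma}\label{lem:unique}
Exactly one player $p$ calls $y$ before time $t(wy)$.
Its call to $y$ is not late, and $d(p,w)=2$.
Moreover, either $p=b$, or $p$ calls $v$ and $k\geq3$.
\end{lemma}
\begin{proof}
\emph{Properties.}
Let $p$ call $y$ before $t(wy)$.
We have $p\neq v$, since otherwise $y$ would cover two calls of $v$.
Also, $p$ is not a child of $w$, as it calls $y$.
So $p$ is not adjacent to $w$, and the walk $p,y,w$ shows that $d(p,w)=2$.

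By Lemma~\ref{lem:triangle}, $d(w,p)\leq1+d(w,y)=2$, so there is a walk $w,c,p$.
Here $c\neq y$, because $t(py)<t(wy)$.
If $c$ were a child of $w$, the second step would pull a late call $p\to c$.
As $p$ also calls $y$, this is excluded by Lemma~\ref{lem:late}.
Hence $c=v$, and there are two cases.
\begin{itemize}
\item \emph{$v$ calls $p$.}
Since $y$ covers $e$, it does not cover $v\to p$.
So $t(py)<t(vp)\leq T$, and $p\notin Y$.
The call $v\to p$ is ordinary, so by Lemma~\ref{lem:depends} it must be $f$. Thus $p=b$.
\item \emph{$p$ calls $v$.}
Then $p$ owns two calls, so neither is late.
If $k=2$, then $y$ calls $v$ and covers both of them. Thus $k\geq3$.
\end{itemize}

\noindent\emph{Uniqueness.}
Suppose that $p$ and $p'$ are two such players.
One of them, say $p$, is not $b$ and therefore calls $v$.
Now $p'$ covers $p\to y$.
It also covers $p\to v$, since either $p'$ calls $v$, or $p'=b$ and $t(bv)=T\geq t(pv)$.
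This contradicts Lemma~\ref{lem:cover}(ii).

\smallskip\noindent\emph{Existence.}
Say that $x\in Y$ is \emph{fresh} if all its callers are its children.
A walk from a fresh player may go to its parent in the first step, and every other step goes from a parent to a child.
So a fresh player reaches only $Y\cup\{v\}$, and its parent must be $v$, because it has to reach $v$.
If $x\neq x'$ were both fresh with $t(xv)\leq t(x'v)$, then $x'$ could not reach $x$.
Hence at most one player is fresh.

Suppose that nobody calls $y$ before $t(wy)$.
Then $y$ is fresh, and so $V=Y\cup\{v\}$.
In particular $b\in Y$.
Its parent $c$ is not $v$, since $f$ already joins $v$ and $b$.
The call $b\to c$ is late, so $c$ covers $f$.
By Lemma~\ref{lem:cover}(ii), $c\neq y$ and $v$ does not call $c$.
All callers of $c$ therefore lie in $Y$, and $c$ is a second fresh player, a contradiction.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
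Let $p$ be given by Lemma~\ref{lem:unique}, and let $g=(w\to y)$.
We consider the deviation in which $w$ replaces $g$ by a call to $p$.
Put
\[
\delta(\sigma)=\min\{d_g(\sigma,w),\,1+d_g(\sigma,p)\}-d(\sigma,w).
\]
By~\eqref{eq:dev}, $\sum_\sigma\delta(\sigma)\geq0$.
By~\eqref{eq:avoid},
\begin{equation}\label{eq:delta}
d(\sigma,p)\leq d(\sigma,w)\quad\Longrightarrow\quad\delta(\sigma)\leq1+d(\sigma,p)-d(\sigma,w).
\end{equation}

We first show that the positive values of $\delta$ sum to at most $2$.
The only contacts of $y$ before $t(wy)$ are $p\to y$, which is not late, and $y\to y^-$, which is late.
So Lemma~\ref{lem:first} applies to $p\to y$, and the numbers
$\varepsilon_\sigma=(d(\sigma,p)-1-d(\sigma,y^-))^+$ sum to at most $1$.
Clearly $\delta(y)\leq1$.
Let $\sigma\neq y$ have $\delta(\sigma)>0$.
Then a shortest walk from $\sigma$ to $w$ ends with $p,y,w$ or with $y^-,y,w$.
In both cases $d(\sigma,p)\leq d(\sigma,w)-1+\varepsilon_\sigma$, and~\eqref{eq:delta} gives $\delta(\sigma)\leq\varepsilon_\sigma$.
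This proves the bound.

Next we find two negative values.
Since $d(p,w)=2$, we have $\delta(p)\leq-1$.
Since $w$ depends on $f$, a shortest walk from some $\sigma^*$ to $w$ pulls $f$.
It ends with $b,y_0,y_1,\dots,y_k$, so
\[
d(\sigma^*,b)\leq d(\sigma^*,w)-k-1
\qquad\text{and}\qquad
d(\sigma^*,v)\leq d(\sigma^*,w)-k.
\]
In particular $d(\sigma^*,w)\geq3$, and $\sigma^*\neq p$.

If $p=b$, then~\eqref{eq:delta} gives $\delta(\sigma^*)\leq-k$.
Hence $\sum_\sigma\delta(\sigma)\leq2-1-k<0$, a contradiction.

So $p$ calls $v$ and $k\geq3$.
Lemma~\ref{lem:triangle} gives $d(\sigma^*,p)\leq d(\sigma^*,w)-k+1$, and then $\delta(\sigma^*)\leq2-k$.
Hence $0\leq\sum_\sigma\delta(\sigma)\leq3-k$, which forces $k=3$ and $y=y_2$.

Finally, let $p$ replace $F=\{p\to y,\,p\to v\}$ by one call to $y$.
Take a shortest walk from $\sigma$ to $p$.
If it pulls no call of $F$, then $d_F(\sigma,p)=d(\sigma,p)$.
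If it ends by pulling $p\to y$, then $d_F(\sigma,y)\leq d(\sigma,p)-1$.
If it ends by pulling $p\to v$, which is not late, we replace that step by the two late steps $v,y_1,y$ and get $d_F(\sigma,y)\leq d(\sigma,p)+1$.
So each term in~\eqref{eq:dev} is at most $d(\sigma,p)+2$.
This gives $\alpha\leq2n$, the final contradiction.
\qed
\end{proof}

\begin{corollary}\label{cor:out}
Let $n\geq5$ and $\alpha\geq4n$, and use strict temporal shortest distance.
\begin{enumerate}
\item[(i)] Every Nash equilibrium of the out-reachability game uses the label $1$.
In particular, it stops being an equilibrium when all labels are increased by $1$.
\item[(ii)] If labels range over $\mathbb Z$, then neither version of the game has a pure Nash equilibrium.
\end{enumerate}
\end{corollary}
\begin{proof}
The map $t\mapsto M-t$ reverses all walks, and so exchanges $c^+$ and $c^-$.

(i) Take an out-reachability equilibrium without label $1$, and reverse it with $M$ larger than all its labels.
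The new labels lie in $\{1,\dots,M-2\}$.
By Theorem~\ref{thm:main}, some player has a profitable in-reachability deviation.
Its own calls occur only as last steps of shortest walks to it, so the deviation stays profitable when all these calls are put at time $M-1$.
Reversing back gives a profitable out-reachability deviation with label $1$, a contradiction.

(ii) After a shift, and a reversal if needed, such an equilibrium would be an in-reachability equilibrium with positive labels.
\qed
\end{proof}

\section{Equilibria without the distance cost}
\label{sec:reach}
In the \emph{reachability game}, labels range over $\mathbb Z$.
A player pays $1$ for each call it owns, and a penalty $K>1$ for each player from which there is no walk to it.
Up to time reversal, this is the strict model with arbitrarily low labels of~\cite{GKMS26}, whose social optimum is $2n-4$ for $n\geq4$~\cite[Lemma~6]{GKMS26}.
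That model keeps only one label when a pair is bought twice.
This cannot help a deviating player, and our profile buys no pair twice.

The construction uses the central four-cycle of the classical optimal gossip schemes~\cite{B81}.
To make it stable, we collect information along two interleaved paths and send it back along a third.

\begin{theorem}\label{thm:reach}
For every $n\geq4$, the reachability game has a Nash equilibrium with $2n-4$ calls in which all players reach each other.
Its price of stability is therefore $1$.
\end{theorem}
\begin{proof}
Let $r=n-2$, and name the players $a,a',x_1,\dots,x_r$.
The calls are:
\begin{itemize}
\item $x_i\to x_{i+2}$ at time $r-i$, for $1\leq i\leq r-2$;
\item $x_1\to a$ and $a'\to x_2$ at time $r$, and $a\to a'$ at time $r+2$;
\item $x_i\to x_{i-1}$ at time $r+i$, for $2\leq i\leq r$.
\end{itemize}
There are $2r=2n-4$ calls.
Before time $r$, every $x_i$ reaches $x_1$ or $x_2$, according to the parity of $i$.
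By time $r+2$, everybody reaches $a$, $a'$, $x_1$ and $x_2$.
The remaining calls extend these walks to $x_3,\dots,x_r$.

Since $K>1$, a direct call is cheaper than a penalty.
It thus suffices to show that no player can be reached by everybody while owning fewer calls.
The players $a$ and $a'$ own one call each.
Without its call, $a$ is not reached by $a'$.
Without its call, $a'$ is not reached by $x_2$.

Now delete the calls of $x_i$.
Then $a$ reaches only $a,a',x_1,\dots,x_{i-1}$, so $x_i$ needs at least one call.
This is enough for $i>r-2$, where $x_i$ owns one call.

For $i\leq r-2$, the player $x_i$ owns two calls.
Let $S=\{x_{i+1},\dots,x_r\}$.
Every remaining call between $S$ and its complement is a contact of $x_{i+1}$ with time at most $r+i+1$.
Inside $S$, the calls before time $r+i+2$ preserve the parity of the index.
So $x_{i+2}$ reaches only players in $S$.
Thus $x_i$ is reached by neither $a$ nor $x_{i+2}$, and no player is reached by both.
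One new call, at any time, cannot connect both of them to $x_i$.
\qed
\end{proof}

In this profile every player owns at least one call, cannot do with fewer, and has distance sum below $n^2$.
So in the in-reachability game no player can improve its cost by a factor larger than $1+n^2/\alpha$.
For $\alpha$ much larger than $n^2$ there are therefore very good approximate equilibria, although for $n\geq5$ there is no exact one.

\section{Best response dynamics}
\label{sec:dynamics}
A \emph{best response} of a player is a strategy of minimum cost against the current strategies of the others.
As in~\cite{BNSTY26}, a step of \emph{best response dynamics} lets one player adopt any of its best responses, whether or not its cost strictly decreases.
That paper asks whether an equilibrium can be reached in this way from every profile.
The answer depends on the direction of the distances.

\begin{observation}\label{obs:dynamics}
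In the out-reachability game, for every $\alpha>0$, a Nash equilibrium can be reached from every profile in $2n$ steps of best response dynamics.
In the in-reachability game with $n\geq5$ and $\alpha\geq4n$, a Nash equilibrium cannot be reached from any profile.
\end{observation}
\begin{proof}
The second statement follows from Theorem~\ref{thm:main}.
For the first, a player's own calls occur only as first steps of its shortest walks, so it has a best response using only the label $1$.
Activate every player once, choosing such a response.
All labels are now $1$.
Activate every player once more in the same way.
No walk from the active player can continue past its first call, so it calls exactly the other players that do not call it.
After this round, each pair is joined by exactly one call, with label $1$.
By the same reasoning, every strategy is now a best response.
\qed
\end{proof}

\section{Conclusion and perspectives}
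For strict temporal shortest distance, $\alpha\geq4n$ and $n\geq5$, the in-reachability game has no pure Nash equilibrium, and the out-reachability game owes its equilibria to the existence of a first instant.
Two ingredients combine to cause this: a player can always act at a more extreme time than the others, and it pays for hops.
Removing either one restores equilibria, by~\cite[Observation~1]{BNSTY26} and Theorem~\ref{thm:reach} respectively.

Our results do not decide existence for $1<\alpha<4n$.
Lemma~\ref{lem:cover}(ii) trades one call against one extra hop from every source, so sublinear $\alpha$ needs a different argument.
We ask whether equilibria already disappear, for large $n$, once $\alpha$ exceeds an absolute constant.
Mixed equilibria, the foremost and fastest distances, and the first part of Observation~\ref{obs:dynamics} under strictly improving moves are also left open.

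\end{document}
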